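\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tth}{\tilde\theta}

\title{\LARGE\bfseries
Adaptive Observer of Smooth, Robustly Detectable One-Sided Lipschitz Systems Without the Matching Condition Using Residual-Shaped Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the regressor depends on unmeasured states, adaptive observers usually need a matching condition, leave a bias, or search the parameter set at a cost exponential in the number of parameters. This paper avoids all three for one-sided Lipschitz systems with a contracting observer, a bounded regressor, bounded Lipschitz Jacobians and a compact convex parameter set. Matching is replaced by a detectability inequality with a known gain $K$, which must hold if any estimator has gain $K$ from perturbations to the state error. The adaptive law is a gradient step plus Gaussian noise. The covariance of the noise is an estimated-state information matrix weighted by the squared output residual. By replaying one finitely exciting, unperturbed record, the law attains global exponential convergence with no bias. For a perturbed record, its asymptotic state-error gain is at most $5K$. An event-triggered version needs neither a record nor excitation. If the inequality holds with fading memory and a square-integrable perturbation bound is known, its state error is square integrable. Global convergence costs a factor $\exp(O(K^2))$, which involves norm bounds of the model but not the number of parameters or the record length. A lower bound on model evaluations shows that the order of this exponent is optimal and that smoothness cannot be dropped.
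\end{abstract}

\section{Introduction}

For a measured regressor, informative data on a finite interval suffice for exponential parameter convergence. This is the basis of concurrent learning \cite{Chowdhary,Parikh} and of interval-excitation estimators \cite{Wang}. The situation changes when the regressor has to be evaluated at a state estimate. A parameter error then corrupts the data from which it should be corrected, and the output error can have false local minima.

The classical remedy is the matching condition $P\Phi=C^\top\Psi$, which makes the error system passive \cite{Cho,Besancon}. High-gain designs instead use a triangular structure and persistent excitation (PE) along the estimated trajectory \cite{Farza}. Without such structure, estimated-state history stacks give ultimate boundedness under finite excitation \cite{Ogri}. The starting point of this paper is the observer of Taghavifar and Delgado Aguilar \cite{Source} for one-sided Lipschitz (OSL), quadratically inner-bounded systems. It tolerates inexact matching, but its error bound retains a term proportional to the state error during recording, even without disturbances. Exponential convergence is shown there only if the aggregate stored residual is zero.

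Global results without matching have relied on search. Examples are the exploring dynamics of \cite{Tyukin} and the supervisory observer of \cite{Chong}, both under PE. The latter covers the parameter set, which takes exponentially many observers in the number $q$ of parameters. Moving horizon estimation allows weaker excitation but assumes that nonconvex programs are solved globally \cite{Schiller}. It is therefore natural to ask whether an explicit adaptive law can converge globally, whenever robust estimation is possible at all, without paying for a search in $q$ dimensions.

An affirmative answer is given here for smooth OSL systems with a contracting observer (Assumptions~\ref{as:osl} and \ref{as:smooth}) and a known detectability gain $K$ (Assumption~\ref{as:det}). The main observation is that, where the gradient points the wrong way, a computable matrix of unit trace must be large in the direction of the parameter error. Noise with this covariance therefore helps by an amount that does not shrink with $q$. The contributions are:

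(i) a replay law that converges globally, exponentially and without bias on an unperturbed, finitely exciting record, and has asymptotic state-error gain at most $5K$ on a perturbed one (Theorem~\ref{th:replay});

(ii) a finite-dimensional online observer that recovers, in a probabilistic sense, the classical guarantees of matched designs, given fading-memory detectability and a known perturbation bound (Theorem~\ref{th:online});

(iii) a lower bound, for algorithms that access the nonlinearity by evaluations, which matches the order of the exponent in the cost $\exp(O(K^2))$ of (i) and shows that Lipschitz continuity alone forces a worst-case cost exponential in $q$ (Theorem~\ref{th:lower}).

Several ingredients are borrowed. The sensitivity filter follows \cite{Zhang}, the step size is of Polyak type \cite{Polyak}, and the trigger is a relative dead zone \cite{Kreisselmeier}. Isotropic noise whose intensity depends on the loss is studied in \cite{Engquist,Wojtowytsch}. It is also noted in \cite{Wojtowytsch} that the covariance of a stochastic gradient at a critical point is a residual-weighted Gram matrix. Dimension-free Langevin bounds based on a fixed spectral decay appear in \cite{Muzellec}; no such decay is assumed here. To our knowledge, Lemma~\ref{le:key} and the resulting observer guarantees are new.

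\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+Bu+\phi(x,u)+\Phi(x,u)\theta+d,\\
y&=Cx+\nu,\qquad x(0)=x_0+E\theta+d_0,
\end{aligned}
\end{equation}
with state $x\in\R^n$. The constant parameter $\theta$ lies in a known compact convex set $\Omega\subset\R^q$ of diameter $R>0$. The known input $u$, the disturbance $d$ and the noise $\nu$ are measurable, bounded and deterministic. The vector $d_0$ is unknown, while $x_0$, the matrices and the continuous functions $\phi,\Phi$ are known. An uncertain initial state can be treated as the perturbation $d_0$, with $E=0$. Alternatively, it can be estimated by appending $n$ entries to $\theta$ and $n$ zero columns to $\Phi$, with $E=[\,0\ \ I\,]$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|v|_W^2\triangleq v^\top Wv$. The output is scaled so that $\|C\|\le1$. For a gain $L$, let
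\begin{multline*}
F(t,z,\vartheta)\triangleq Az+Bu+\phi(z,u)+\Phi(z,u)\vartheta\\+L(y-Cz).
\end{multline*}

\begin{assumption}\label{as:osl}
There are $L$ and $a_0>0$ such that, for all $t,z,z'$ and all $\vartheta\in\Omega$,
\[
(z-z')^\top[F(t,z,\vartheta)-F(t,z',\vartheta)]\le-a_0|z-z'|^2 .
\]
\end{assumption}

This is the property supplied by the observer LMI of \cite[Lemma~1]{Source}, written in the coordinates $P^{1/2}x$.

\begin{assumption}\label{as:smooth}
The functions $\phi,\Phi$ are $C^1$ in the state. Let $\cA\triangleq\partial_zF$, and define $H(z,u)\in\R^{n^2\times q}$ by $Hv=\operatorname{vec}\partial_z(\Phi(z,u)v)$. There are known constants such that, for all $t,z,z'$ and all $\vartheta\in\Omega$,
\begin{gather*}
\|\Phi\|_F\le\bar\Phi,\quad \|H\|_F\le h,\quad \|\cA+a_0I\|\le\ell,\\
\|\cA(t,z,\vartheta)-\cA(t,z',\vartheta)\|\le c|z-z'|,
\end{gather*}
where $\bar\Phi>0$.
\end{assumption}

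Fix a forgetting rate $b\in[0,a_0)$, put $a\triangleq a_0-b$, and define
\[
\|v\|_t^2\triangleq\int_0^te^{-2b(t-r)}|v(r)|^2dr .
\]
Assumption~\ref{as:osl} gives $\cA+\cA^\top\preceq-2a_0I$. If $M(r)$ is any matrix with this property and $\dot z=Mz+f$, then
\begin{align}
|z(r)|&\le e^{-a_0r}|z(0)|+\int_0^re^{-a_0(r-r')}|f(r')|dr',\label{eq:comp1}\\
\|z\|_t&\le e^{-bt}|z(0)|/\sqrt{2a}+\|f\|_t/a.\label{eq:comp2}
\end{align}
The second bound follows from the first by Young's convolution inequality. With $w\triangleq d-L\nu$, the size of the perturbations is measured by
\begin{equation}\label{eq:size}
\delta_*(t)\triangleq\|\nu\|_t+\|w\|_t/a+e^{-bt}|d_0|/\sqrt{2a}.
\end{equation}
Let $x^\vartheta$ solve $\dot z=F(t,z,\vartheta)$ with $z(0)=x_0+E\vartheta$.

\begin{assumption}[detectability at time $t$]\label{as:det}
There are a known $K\ge1$ and a number $\delta_p(t)\ge\delta_*(t)$ such that, for all $\vartheta\in\Omega$,
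\begin{equation}\label{eq:det}
\|x-x^\vartheta\|_t\le K\big(\|y-Cx^\vartheta\|_t+\delta_p(t)\big).
\end{equation}
\end{assumption}

No smallness is required of $K$. The next lemma adapts a standard argument \cite{Sontag} to show that the assumption cannot be avoided.

\begin{lemma}\label{le:nec}
Fix $u$, $t$ and $o\ge0$. Suppose that some estimator, causal or not, maps the output on $[0,t]$ to a trajectory $\check x$ with $\|x-\check x\|_t\le K(\delta_*(t)+o)$ for all $\theta,d,\nu,d_0$. Then \eqref{eq:det} always holds with $\delta_p=\delta_*+2o$.
\end{lemma}

\begin{proof}
Put $\rho=y-Cx^\vartheta$. Then $x^\vartheta$ solves \eqref{eq:plant} with parameter $\vartheta$, disturbance $L\rho$, noise $\rho$ and $d_0=0$. Its output is $y$, and its perturbations have size $\|\rho\|_t$. The estimator returns the same $\check x$ for $x$ and $x^\vartheta$, so the triangle inequality gives \eqref{eq:det}.
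\end{proof}

The following constants are used throughout:
\begin{equation}\label{eq:const}
\begin{gathered}
\kappa\triangleq1+2\ell/a,\qquad
\bar\Upsilon\triangleq\max\{\|E\|_F,\bar\Phi/a\},\\
\chi\triangleq\frac{\sqrt{c^2\bar\Upsilon^2+h^2}}{a},\qquad
\gamma\triangleq\frac{2\bar\Phi+h\bar\Upsilon R}{a},\\
\beta\triangleq\max\{1,(8\kappa\chi KR)^2\},\qquad\lambda\triangleq\beta/R^2 .
\end{gathered}
\end{equation}

\begin{remark}
Three familiar hypotheses each imply \eqref{eq:det} for some $K$.

\emph{Matching.} Let $E=0$ and $\Phi=C^\top\Psi$, and let $\Pi$ project onto the row space of $C\ne0$. For $e=x-x^\vartheta$, the equation of $(I-\Pi)e$ contains no parameter error. Hence \eqref{eq:comp2} gives
\[
\|(I-\Pi)e\|_t\le(\ell/a)\|\Pi e\|_t+\delta_*-\|\nu\|_t,
\]
and $K=\kappa\|C^\dagger\|$ works for all $t$.

\emph{Identifiability.} Let $\delta_*=0$. Suppose that $\vartheta\mapsto y-Cx^\vartheta\in L^2(0,t)$ vanishes only at $\theta$ and has an injective derivative there. By compactness, its norm is at least a multiple of $|\theta-\vartheta|$, while $\|x-x^\vartheta\|_t$ is at most such a multiple. Thus \eqref{eq:det} holds with $\delta_p=0$.

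\emph{Output PE.} Let $d=\nu=0$ and $b>0$. The condition of \cite[Assumption~3]{Chong}, with a quadratic modulus, makes the last two bounds uniform for large $t$, up to the transient caused by $d_0$. Then \eqref{eq:det} holds for all $t$ with $\delta_p$ a multiple of $e^{-bt}$.
\end{remark}

\section{Observer and Estimated-State Learning Inequality}

For a piecewise constant estimate $\hat\theta(\cdot)$ with values in $\Omega$, the observer and its sensitivity filter are
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat x}&=F(t,\hat x,\hat\theta),&\hat x(0)&=x_0+E\hat\theta(0),\\
\dot\Upsilon&=\hat\cA\Upsilon+\hat\Phi,&\Upsilon(0)&=E.
\end{aligned}
\end{equation}
Here $\hat\cA=\cA(t,\hat x,\hat\theta)$, $\hat\Phi=\Phi(\hat x,u)$ and, below, $\hat H=H(\hat x,u)$. Applying \eqref{eq:comp1} to the stacked columns of $\Upsilon$ gives $\|\Upsilon\|_F\le\bar\Upsilon$. The error $e\triangleq x-\hat x$ satisfies
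\begin{equation}\label{eq:err}
\dot e=\bar\cA e+\hat\Phi(\theta-\hat\theta)+w,
\end{equation}
where $\bar\cA\triangleq\int_0^1\cA(t,\hat x+\varsigma e,\theta)d\varsigma$. Let $\tilde y\triangleq y-C\hat x$.

\begin{remark}
By \eqref{eq:err}, $|e|$ never exceeds $\max\{|e(0)|,(\bar\Phi R+\sup|w|)/a_0\}$. Assumptions~\ref{as:osl} and \ref{as:smooth} are therefore needed only in a tube of larger radius around $x(\cdot)$. This allows polynomial nonlinearities on bounded trajectories.
\end{remark}

\begin{definition}\label{de:stat}
The learning statistics start from zero and obey
\begin{equation}\label{eq:stat}
\begin{aligned}
\dot J&=-2bJ+|\tilde y|^2,\\
\dot g&=-2bg+\Upsilon^\top C^\top\tilde y,\\
\dot S&=-aS+a(c^2\Upsilon^\top\Upsilon+\hat H^\top\hat H),\\
\dot Q&=-2bQ+|\tilde y|^2S .
\end{aligned}
\end{equation}
The residual-weighted information matrix is $W\triangleq Q/\tr Q$, with $W=0$ if $Q=0$.
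\end{definition}

All these quantities are computed from $u$ and $y$. They satisfy
\begin{equation}\label{eq:trace}
J=\|\tilde y\|_t^2,\quad \tr Q\le a^2\chi^2J,\quad W\succeq0,\quad\tr W\le1 .
\end{equation}

In the next two lemmas, Assumptions~\ref{as:osl}--\ref{as:det} hold, the last one at a fixed time $t$. Let $\vartheta\in\Omega$ be the current estimate, and put $\tth\triangleq\theta-\vartheta$ and $s(r)\triangleq\vartheta-\hat\theta(r)$. We suppose that $E=0$ or $s\equiv0$, so that $e(0)=E\tth+d_0$. Let $\delta$ be any number with
\begin{equation}\label{eq:delta}
\delta\ge\delta_p(t)+\gamma\|s\|_t .
\end{equation}
The filtered true-state regressor, used only in the analysis, is
\[
\dot Z=-a_0Z+\Phi(x,u),\qquad Z(0)=E .
\]

\begin{lemma}\label{le:basic}
The following bounds hold:
\begin{gather}
\|e\|_t\le K(\sqrt J+\delta),\label{eq:eb}\\
\max\{\|\Upsilon\tth\|_t,\|Z\tth\|_t\}\le\kappa\|e\|_t+\delta.\label{eq:zb}
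\end{gather}
If $s\equiv0$, then also
\begin{equation}\label{eq:Jb}
\sqrt J\le\kappa\|\Upsilon\tth\|_t+\delta_p .
\end{equation}
\end{lemma}

\begin{proof}
The difference $x^\vartheta-\hat x$ starts from zero and is driven by $\hat\Phi s$. By \eqref{eq:comp2}, its norm is at most $\bar\Phi\|s\|_t/a$. Using this on both sides of \eqref{eq:det} gives \eqref{eq:eb}.

Put $\zeta\triangleq\Upsilon\tth$ and $\eta\triangleq e-\zeta$. Then $\eta(0)=d_0$, and \eqref{eq:obs}--\eqref{eq:err} give two forms of the same equation:
\begin{align}
\dot\eta&=\hat\cA\eta+(\bar\cA-\hat\cA)e+\hat\Phi s+w\label{eq:eta1}\\
&=\bar\cA\eta+(\bar\cA-\hat\cA)\zeta+\hat\Phi s+w.\label{eq:eta2}
\end{align}
Since $\|\bar\cA-\hat\cA\|\le2\ell$, \eqref{eq:eta1} yields $\|\eta\|_t\le(2\ell/a)\|e\|_t+\delta$. This proves \eqref{eq:zb} for $\Upsilon$. For $s\equiv0$, \eqref{eq:eta2} yields $\|e\|_t\le\kappa\|\zeta\|_t+\delta_*-\|\nu\|_t$, which proves \eqref{eq:Jb}.

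Finally, let $\check\cA$ be defined like $\bar\cA$ with $\hat\theta$ in place of $\theta$. Then $\dot e=\check\cA e+\Phi(x,u)(\tth+s)+w$. Hence $z=e-Z\tth$ satisfies $z(0)=d_0$ and
\[
\dot z=-a_0z+(\check\cA+a_0I)e+\Phi(x,u)s+w .
\]
Now \eqref{eq:comp2} proves \eqref{eq:zb} for $Z$.
\end{proof}

The next inequality takes the place of the matching condition. It shows that if $g$ does not point toward $\theta$, then $|\tth|_W\ge3/\sqrt\lambda$, whatever the value of $q$.

\begin{lemma}\label{le:key}
If $\sqrt J\ge4\delta$, then
\begin{equation}\label{eq:key}
g^\top\tth\ge\frac J4\big(3-\sqrt\lambda\,|\tth|_W\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega\triangleq(|e|^2+|\zeta|^2)^{1/2}$. Since $\kappa,K\ge1$, Lemma~\ref{le:basic} gives $\|e\|_t\le\frac54K\sqrt J$ and
\begin{equation}\label{eq:32}
\max\{\|\zeta\|_t,\|Z\tth\|_t\}\le\tfrac32\kappa K\sqrt J .
\end{equation}
Thus $\|\omega\|_t\le2\kappa K\sqrt J$.

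By Assumption~\ref{as:smooth}, $\|\bar\cA-\hat\cA\|\le c|e|+|\hat H\tth|+h|s|$. Put $G\triangleq\col(c\Upsilon,\hat H)$, so that $|G\tth|^2=c^2|\zeta|^2+|\hat H\tth|^2$. Using $|\zeta|\le\bar\Upsilon R$, we obtain
\begin{align*}
|(\bar\cA-\hat\cA)\zeta|&\le c|\zeta||e|+|\hat H\tth||\zeta|+h\bar\Upsilon R|s|\\
&\le|G\tth|\,\omega+h\bar\Upsilon R|s| .
\end{align*}
Applying \eqref{eq:comp1} to \eqref{eq:eta2} gives $|C\eta+\nu|\le\eta_1+\eta_2$, where $\|\eta_1\|_t\le\delta$ by \eqref{eq:size} and \eqref{eq:delta}, and
\[
\eta_2(r)=\int_0^re^{-a_0(r-r')}|G(r')\tth|\,\omega(r')dr' .
\]
Split $a_0=a/2+(a/2+b)$. The Cauchy--Schwarz inequality and the definition of $S$ give
\begin{gather*}
\eta_2(r)\le a^{-1/2}|\tth|_{S(r)}\,\omega_f(r),\\
\omega_f(r)^2\triangleq\int_0^re^{-(a+2b)(r-r')}\omega(r')^2dr' .
\end{gather*}
Exchanging the order of integration shows that $\|\omega_f\|_t^2\le\|\omega\|_t^2/a$. A second use of Cauchy--Schwarz, followed by \eqref{eq:trace}, gives
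\begin{align*}
\int_0^te^{-2b(t-r)}|\tilde y|\eta_2\,dr
&\le\frac1a|\tth|_Q\|\omega\|_t\\
&\le2\kappa\chi KJ|\tth|_W .
\end{align*}
Now take the weighted inner product of $\tilde y=C\zeta+(C\eta+\nu)$ with $\tilde y$:
\[
J\le g^\top\tth+\delta\sqrt J+2\kappa\chi KJ|\tth|_W .
\]
Since $\delta\le\sqrt J/4$ and $8\kappa\chi K\le\sqrt\lambda$, this is \eqref{eq:key}.
\end{proof}

\section{Randomized Adaptive Law}

Given $(J,g,W)$ with $J>0$, the estimate is updated by
\begin{equation}\label{eq:law}
\begin{aligned}
\vartheta^+&=\Proj_\Omega\Big(\vartheta+\tau\frac gJ+\frac{\sqrt\tau}2W^{1/2}\xi\Big),\\
\tau&=\min\Big\{\frac{J^2}{4|g|^2},\frac1\lambda\Big\}.
\end{aligned}
\end{equation}
Here $\Proj_\Omega$ is the Euclidean projection and $\xi$ is a fresh standard Gaussian vector in $\R^q$. We take $\tau=1/\lambda$ if $g=0$, and $\vartheta^+=\vartheta$ if $J=0$.

The squared parameter error need not decrease in mean under this law. A bounded function of it improves instead.

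\begin{lemma}\label{le:step}
If $J>0$ and \eqref{eq:key} holds, then
\begin{equation}\label{eq:step}
\Ex\,e^{-\lambda|\theta-\vartheta^+|^2}\ge e^{-\lambda|\tth|^2+\lambda\tau/2}.
\end{equation}
In particular, $\tau\le2|\tth|^2$.
\end{lemma}

\begin{proof}
Let $v=\tth-\tau g/J$. The choice of $\tau$ gives $|\tau g/J|\le\sqrt\tau/2$ and $\lambda\tau\le1$. As $W\preceq I$, it follows that $\sqrt\lambda|\tth|_W\le\sqrt\lambda|v|_W+\frac12$. By \eqref{eq:key},
\begin{align}
|v|^2&\le|\tth|^2-\tfrac32\tau+\tfrac12\tau\sqrt\lambda|\tth|_W+\tfrac14\tau\nonumber\\
&\le|\tth|^2-\tau+\tfrac12\tau\sqrt\lambda|v|_W\nonumber\\
&\le|\tth|^2-\tfrac34\tau+\tfrac14\lambda\tau|v|_W^2.\label{eq:v}
\end{align}
Let $X=\frac12\sqrt\tau W^{1/2}\xi$ and $M=\lambda\tau W/2$. Gaussian integration in an eigenbasis of $W$ gives
\[
\Ex\,e^{-\lambda|v-X|^2}=\frac{\exp(-\lambda v^\top(I+M)^{-1}v)}{\sqrt{\det(I+M)}} .
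\]
We have $\det(I+M)\le e^{\tr M}\le e^{\lambda\tau/2}$. Also $(I+M)^{-1}\preceq I-M/2$, because $0\preceq M\preceq I$. The expectation is therefore at least
\[
\exp\big(-\lambda\big[|v|^2-\tfrac14\lambda\tau|v|_W^2+\tfrac14\tau\big]\big).
\]
Insert \eqref{eq:v}, and use $|\theta-\vartheta^+|\le|v-X|$, to obtain \eqref{eq:step}. The last claim holds because the left side of \eqref{eq:step} is at most one.
\end{proof}

Let $\vartheta_0\in\Omega$ be arbitrary, and let $\vartheta_{k+1}$ be obtained from $\vartheta_k$ by \eqref{eq:law}, with step $\tau_k$, matrix $W_k$ and noise $\xi_k$. Write $\tth_k=\theta-\vartheta_k$. Let $\cF_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. In both observers below, the statistics used in update $k$ are $\cF_k$-measurable.

\begin{lemma}\label{le:seq}
Let $k_*\le\infty$ be a stopping time such that the hypotheses of Lemma~\ref{le:step} hold at every update $k<k_*$. Then
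\begin{equation}\label{eq:sum}
\Ex\sum_{k<k_*}\tau_k\le2e^\beta/\lambda .
\end{equation}
Suppose also that $\tau_k\ge|\tth_k|^2/N$ for $k<k_*$, with a constant $N\ge1$. Put $\varrho\triangleq e^{-\beta}/(2N)$. Then
\begin{equation}\label{eq:geo}
\Ex\big[|\tth_k|^2\mathbf 1_{k<k_*}\big]\le R^2(1-\varrho)^k .
\end{equation}
Moreover, for $\epsilon>0$, the first index $k_\epsilon$ with $k=k_*$ or $|\tth_k|\le\epsilon$ satisfies
\begin{equation}\label{eq:hit}
\Ex\,k_\epsilon\le4N\big(e^\beta+\ln(1+R^2/\epsilon^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $z_k=\lambda|\tth_k|^2\in[0,\beta]$ and $V_k=1-e^{-z_k}$. On $\{k<k_*\}$, Lemma~\ref{le:step} gives
\begin{equation}\label{eq:drift}
\Ex[V_{k+1}\mid\cF_k]\le V_k-\tfrac12\lambda\tau_ke^{-z_k}.
\end{equation}
Summation proves \eqref{eq:sum}.

Under the additional hypothesis, the decrement in \eqref{eq:drift} is at least $z_ke^{-z_k}/(2N)\ge\varrho V_k$. Hence $\Ex[V_k\mathbf 1_{k<k_*}]\le(1-e^{-\beta})(1-\varrho)^k$. Concavity gives $V_k\ge(1-e^{-\beta})|\tth_k|^2/R^2$, and \eqref{eq:geo} follows.

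For \eqref{eq:hit} we may assume $\epsilon<R$. Let $V_\epsilon=1-e^{-\lambda\epsilon^2}$ and
\[
\mathcal P(V)=e^\beta V+\ln(1+V/V_\epsilon).
\]
This function is nonnegative, increasing and concave. Since $V_0/V_\epsilon\le R^2/\epsilon^2$, we have $\mathcal P(V_0)\le e^\beta+\ln(1+R^2/\epsilon^2)$. For $k<k_\epsilon$, we have $\mathcal P'(V_k)\ge e^\beta+1/(2V_k)$. By the tangent bound and \eqref{eq:drift}, $\mathcal P(V_k)$ then decreases in conditional mean by at least
\[
\frac1{2N}\Big(z_k+\frac{z_k}{2(e^{z_k}-1)}\Big)\ge\frac1{4N},
\]
where $z/(e^z-1)\ge1-z/2$ was used. Summation over $k<k_\epsilon$ proves \eqref{eq:hit}.
\end{proof}

\section{Stability Analysis}

\subsection{Finite excitation with a stored record}

Take $b=0$ and store $(u,y)$ on $[0,T]$. Replay $k$ integrates \eqref{eq:obs} and \eqref{eq:stat} over this record with $\hat\theta\equiv\vartheta_k$, and then applies \eqref{eq:law} to the terminal statistics $J_k,g_k,W_k$. The reported estimate $\hat\theta_k$ is the one among $\vartheta_0,\dots,\vartheta_k$ with the smallest $J$.

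\begin{definition}\label{de:fe}
The trajectory is finitely exciting at time $t$ with level $\sigma>0$ if $\|Zv\|_t^2\ge\sigma|v|^2$ for all $v\in\R^q$.
\end{definition}

This holds for some $\sigma$ unless there is a $v\ne0$ with $Ev=0$ and $\Phi(x,u)v=0$ almost everywhere on $[0,t]$. In that case an interior $\theta$ cannot be identified even from the full state. The condition is implied by the true-state stack condition of \cite{Source}, and it allows $C\Phi\equiv0$. Define
\begin{gather*}
\Lambda\triangleq\sup_{\vartheta\in\Omega}\lambda_{\max}\Big(\int_0^T\Upsilon^\top\Upsilon\,dt\Big)\le T\bar\Upsilon^2,\\
N\triangleq\max\{9\kappa^2K^2\Lambda/\sigma,\ \beta\},\qquad\varrho\triangleq e^{-\beta}/(2N).
\end{gather*}

\begin{theorem}\label{th:replay}
Let Assumptions~\ref{as:osl} and \ref{as:smooth} hold. At time $T$, let Assumption~\ref{as:det} hold with $\delta_p=\delta_p(T)$, and let the trajectory be finitely exciting with level $\sigma$. Then, from every $\vartheta_0\in\Omega$,
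\begin{equation}\label{eq:main}
\begin{aligned}
\|x-x^{\hat\theta_k}\|_T&\le K(5\delta_p+\varepsilon_k),\\
|\theta-\hat\theta_k|&\le\kappa K\sigma^{-1/2}(6\delta_p+\varepsilon_k),
\end{aligned}
\end{equation}
where $\varepsilon_k\ge0$ is a nonincreasing random sequence with
\[
\Ex\,\varepsilon_k^2\le2\kappa^2\Lambda R^2(1-\varrho)^k .
\]
For each $\varepsilon>0$, the first $k$ with $\varepsilon_k\le\varepsilon$ has mean at most
\begin{equation}\label{eq:cost}
4N\big(e^\beta+\ln(1+2\kappa^2\Lambda R^2/\varepsilon^2)\big).
\end{equation}
The law does not use $\delta_p$, $\sigma$ or $\Lambda$.
\end{theorem}

\begin{proof}
In each replay $s\equiv0$, so we may take $\delta=\delta_p$. Let $k_*$ be the first $k$ with $\sqrt{J_k}\le4\delta_p$. For $k<k_*$, we have $J_k>0$ and Lemma~\ref{le:key} applies. Cauchy--Schwarz gives $|g_k|^2\le\Lambda J_k$, and \eqref{eq:32} gives $\sigma|\tth_k|^2\le\frac94\kappa^2K^2J_k$. Therefore
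\[
\tau_k\ge\min\{J_k/(4\Lambda),1/\lambda\}\ge|\tth_k|^2/N ,
\]
and all of Lemma~\ref{le:seq} applies. Set
\[
\varepsilon_k\triangleq\kappa\sqrt{2\Lambda}\,\min_{j\le k}|\tth_j|\,\mathbf 1_{k<k_*}.
\]
Its stated properties follow from \eqref{eq:geo} and \eqref{eq:hit}.

For $j<k_*$, \eqref{eq:Jb} and $\delta_p<\sqrt{J_j}/4$ give $\sqrt{J_j}\le\frac43\kappa\sqrt\Lambda|\tth_j|$. Hence $\min_{j\le k}\sqrt{J_j}\le4\delta_p+\varepsilon_k$ for every $k$. Applying \eqref{eq:eb} and \eqref{eq:zb} to the replay of $\hat\theta_k$ proves \eqref{eq:main}.
\end{proof}

In \eqref{eq:cost}, the factor $e^\beta$ is paid once and does not multiply the logarithm of the accuracy. By Lemma~\ref{le:nec}, $K$ can be any gain $K\ge1$ that some estimator achieves, with $\delta_p=\delta_*$. The limit of the first bound in \eqref{eq:main} is within a factor of five of that estimator's guarantee.

\begin{corollary}\label{co:exact}
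Under the conditions of Theorem~\ref{th:replay}, let $d=\nu=0$ for all time and $\delta_p=0$. Suppose that each replay takes a fixed time, and that the real-time observer $\dot{\hat x}=F(t,\hat x,\hat\theta)$ uses the latest $\hat\theta_k$. Then $x-\hat x$ and $\theta-\hat\theta$ converge to zero exponentially, in mean square and almost surely. No excitation is needed after $T$.
\end{corollary}

\begin{proof}
For the parameter error, the mean-square claim is \eqref{eq:main}. The series $\sum_k(1-\varrho/2)^{-k}\varepsilon_k^2$ has finite mean, which gives the almost sure claim. Both pass to the state error by \eqref{eq:err} and \eqref{eq:comp1}.
\end{proof}

\subsection{Online operation without a record}

Now take $b>0$ and $E=0$, and suppose that $\delta_p(\cdot)$ is known, positive and continuous. Equations \eqref{eq:obs} and \eqref{eq:stat} run in real time and are never reset. A scalar $m$, with $m(0)=0$ and $\dot m=-bm$, accounts for past changes of the estimate. Update $k$ takes place at the next time $t_k$ at which
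\begin{equation}\label{eq:trigger}
\sqrt J=4(\delta_p+m).
\end{equation}
At that time $\hat\theta$ jumps from $\vartheta_k$ to $\vartheta_{k+1}$ by \eqref{eq:law}, and $m$ increases by $\Gamma\mu_k$, where
\[
\Gamma\triangleq\frac{\gamma}{\sqrt{2b}},\qquad
\mu_k\triangleq\frac{\sqrt{\tau_k}}2\big(1+|W_k^{1/2}\xi_k|\big).
\]
This observer has $O(nq+q^2)$ states.

\begin{theorem}\label{th:online}
Let Assumptions~\ref{as:osl} and \ref{as:smooth} hold, and let Assumption~\ref{as:det} hold for all $t\ge0$ with one $K$ and this $\delta_p(\cdot)$. From every $\vartheta_0\in\Omega$, the update times almost surely have no finite accumulation point, and the following hold.

(a) Almost surely, $\|e\|_t\le5K(\delta_p(t)+m(t))$ for all $t$, and $m(t)\to0$. If $\delta_p(t)\to0$, then $e(t)\to0$ almost surely.

(b) Without any excitation,
\[
\Ex\int_0^\infty|e|^2dt\le100K^2\Big(b\int_0^\infty\delta_p^2\,dt+\frac{\gamma^2R^2e^\beta}{b}\Big).
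\]

(c) Let $d=\nu=0$ and $\delta_p(t)=\delta_0e^{-bt}$. If Definition~\ref{de:fe} holds with one $\sigma$ for all large $t$, then $\Ex|e(t)|$ and $\Ex|\theta-\hat\theta(t)|$ decay exponentially.
\end{theorem}

\begin{proof}
Let $k_*$ be the first $k$ with $t_k=\infty$, and put $\tau_k=\mu_k=0$ for $k\ge k_*$. The law gives
\[
|\vartheta_{k+1}-\vartheta_k|\le\mu_k,\qquad\Ex[\mu_k^2\mid\cF_k]\le\tau_k .
\]
The function $s$ is the sum of $(\vartheta_{j+1}-\vartheta_j)\mathbf 1_{[0,t_j)}$ over the updates already made. Hence
\[
\gamma\|s\|_t\le\Gamma\sum_j\mu_je^{-b(t-t_j)}=m(t),
\]
so $\delta\triangleq\delta_p+m$ satisfies \eqref{eq:delta}. By \eqref{eq:trigger}, Lemma~\ref{le:key} applies at every update, and \eqref{eq:sum} holds.

Put $\Lambda_b=\bar\Upsilon^2/(2b)$, so that $|g|^2\le\Lambda_bJ$. Equations \eqref{eq:err} and \eqref{eq:comp2} give $\sqrt J\le\delta_p+\sqrt{\Lambda_b}R$. At an update, this implies $J\le\frac{16}9\Lambda_bR^2\le4\beta\Lambda_b/\lambda$. With all values taken just before the jump, we obtain
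\begin{equation}\label{eq:taulow}
\tau_k\ge\frac{J}{4\beta\Lambda_b}=\frac{4\delta^2}{\beta\Lambda_b}.
\end{equation}
Each jump makes $\sqrt J<4\delta$, so the update times increase strictly. On a bounded interval, \eqref{eq:taulow} keeps $\tau_k$ away from zero. Since $\sum\tau_k<\infty$ almost surely, the times cannot accumulate.

(a) By construction $\sqrt J\le4\delta$ at all times, so \eqref{eq:eb} gives $\|e\|_t\le5K\delta$. We have $\Gamma\ge2\sqrt{\Lambda_b}$ and $\mu_k\ge\sqrt{\tau_k}/2$. Thus \eqref{eq:taulow} gives
\[
m\le\delta\le\sqrt{\beta\Lambda_b}\,\mu_k\le\tfrac12\sqrt\beta\,\Gamma\mu_k
\]
just before update $k$. The jump of $m^2$ is therefore at most $(1+\sqrt\beta)\Gamma^2\mu_k^2\le2\beta\Gamma^2\mu_k^2$. By \eqref{eq:sum}, the sum $\Theta$ of these jumps satisfies
\[
\Ex\,\Theta\le4\Gamma^2R^2e^\beta=2\gamma^2R^2e^\beta/b .
\]
Between jumps, $m^2$ decays at rate $2b$. It follows that $m\to0$ almost surely and $2b\int_0^\infty m^2dt\le\Theta$. By \eqref{eq:err}, $e$ and $\dot e$ are bounded, so $\|e\|_t\to0$ implies $e(t)\to0$.

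(b) Exchanging the order of integration gives
\begin{align*}
\int_0^\infty|e|^2dt&=2b\int_0^\infty\|e\|_t^2dt\\
&\le50K^2\Big(2b\int_0^\infty\delta_p^2\,dt+\Theta\Big).
\end{align*}
Take expectations.

(c) For large $t$, \eqref{eq:zb} and (a) give $\sqrt\sigma|\theta-\hat\theta|\le6\kappa K\delta$. On the remaining bounded interval, $\delta\ge\delta_p$ is bounded below. Hence $|\theta-\hat\theta|\le C_0\delta$ at all times, including just before updates, with a deterministic $C_0>0$. By \eqref{eq:taulow}, the second part of Lemma~\ref{le:seq} applies with some rate $\varrho'>0$. Since $\tau_k\le2|\tth_k|^2$, it gives
\[
\Ex\mu_k\le\sqrt2R(1-\varrho')^{k/2}.
\]
Also $\tau_k\le2C_0^2\delta^2$. Update $k$ therefore multiplies $\delta$ by a factor $Y_k\ge1$ with $\Ex[Y_k\mid\cF_k]\le C_1\triangleq1+2\Gamma C_0$. Set $Y_k=1$ for $k\ge k_*$. Between updates, $\dot\delta=-b\delta$. Treating the first $j$ jumps as factors and the others as summands gives
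\[
\delta(t)\le\delta_0e^{-bt}\prod_{k<j}Y_k+\Gamma\sum_{k\ge j}\mu_k .
\]
Thus $\Ex\,\delta(t)\le\delta_0e^{-bt}C_1^j+C_2(1-\varrho')^{j/2}$ for a constant $C_2$. The choice $j=\lfloor bt/(2\ln C_1)\rfloor$ shows that $\Ex\,\delta(t)$ decays exponentially. So does $\Ex|\theta-\hat\theta|$, and then $\Ex|e|$ by \eqref{eq:err} and \eqref{eq:comp1}.
\end{proof}

\section{Example, Lower Bound and Discussion}

\subsection{An unmatched family with uniform constants}

Consider
\[
\dot x_1=-x_1+\sin x_2,\quad\dot x_2=-x_2+u^\top\theta,\quad y=x_1,
\]
with $x(0)=0$, $|\theta|\le\bar\theta$, $L=0$ and $b=0$. Let $\psi(t)=\sin\pi t$. On $[j,j+1]$, for $j=0,\dots,T-1$, apply $u(t)=v_j(\dot\psi+\psi)(t-j)$. The $v_j$ are arbitrary vectors of norm at most one that span $\R^q$. Here $C\Phi\equiv0$. No $P\succ0$ satisfies the matching condition, and the stack matrix of \cite{Source} is zero.

Assumptions~\ref{as:osl} and \ref{as:smooth} hold with $a_0=\frac12$, $\ell=\frac32$, $c=1$, $h=0$ and $\bar\Phi=4$. On the $j$th interval, $x_2=(v_j^\top\theta)\psi(t-j)$. The map $\alpha\mapsto\sin(\alpha\psi)$ from $[-\bar\theta,\bar\theta]$ into $H^{-1}(0,1)$ is $C^1$ and injective, with a nonzero derivative. Its inverse is therefore Lipschitz. For $e=x-x^\vartheta$, we have $\sin x_2-\sin x_2^\vartheta=\dot e_1+e_1$. On each interval, the $H^{-1}$ norm of the right side is at most $\sqrt2$ times the $L^2$ norm of $e_1$. Squaring and summing over $j$ proves \eqref{eq:det} with $\delta_p=0$ and a $K$ that depends only on $\bar\theta$.

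Let $\mathcal V=\sum_jv_jv_j^\top$. The rows of $\Upsilon$ satisfy $\|\Upsilon_1v\|_T^2\le\|\Upsilon_2v\|_T^2=\frac12v^\top\mathcal Vv$. Moreover, $\Upsilon_2$ is obtained from the second row of $Z$ by a filter of $L^2$ gain one. We may thus take $\Lambda/\sigma\le2\operatorname{cond}\mathcal V$. Theorem~\ref{th:replay} then gives exact recovery at a rate that depends only on $\bar\theta$ and $\operatorname{cond}\mathcal V$, for all $q$ and $T$.

\subsection{Optimality of the exponent}

An evaluation algorithm knows the record and all of the model except $\phi$. It may evaluate $\phi$ and its Jacobian at points of its choice, adaptively and at random. The proof below uses the hidden-bump method of \cite{Nemirovsky}.

\begin{theorem}\label{th:lower}
For every $q\ge2$ and $K\ge20$, there is a family of unperturbed systems with records on $[0,1]$ that satisfy the hypotheses of Theorem~\ref{th:replay} with gain $K$, $\delta_p=0$ and
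\begin{gather*}
a_0=\tfrac12,\quad\ell=\tfrac32,\quad\bar\Phi=\|E\|_F=1,\quad h=0,\\
R=2,\quad\Lambda/\sigma\le2,\quad c=92\sqrt q/K .
\end{gather*}
Any evaluation algorithm that achieves $|\hat\theta-\theta|\le\frac12$ with probability at least $\frac12$ on every member needs at least $\frac12e^{q/4}-1$ evaluations in the worst case.
\end{theorem}

\begin{proof}
Let $\Omega$ be the unit ball, $\epsilon=4/K\le\frac15$, and $p(z)=(1-2|z|^2)_+^2$. For a unit vector $v\in\R^q$, define
\[
f_v(z)=\col(z,-1)+p(z-v)\col(-v,1).
\]
We have $|\nabla p|\le2.2$, and $\nabla p$ is $16$-Lipschitz. Hence the Jacobian of $f_v$ has norm at most $5$ and is $23$-Lipschitz. Moreover, $f_v(v)=0$ and $[\,I\ \ v\,]f_v(z)=z-v$, so
\begin{equation}\label{eq:colip}
|z-v|\le\sqrt2\,|f_v(z)| .
\end{equation}
The member indexed by $v$ has true parameter $\theta=v$ and dynamics
\begin{align*}
\dot x_1&=-x_1+\epsilon q^{-1/2}f_v(\sqrt q\,x_2),\qquad y=x_1,\\
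\dot x_2&=-x_2+q^{-1/2}\theta .
\end{align*}
Here $x(0)=E\theta$, $E=\Phi=\col(0,q^{-1/2}I)$ and $L=0$. The off-diagonal block of $\cA$ has norm at most $5\epsilon\le1$ and Lipschitz constant $23\epsilon\sqrt q$. This gives the stated $a_0$, $\ell$ and $c$.

Every member has the record $y\equiv0$. The replays are
\[
x_2^\vartheta\equiv\vartheta/\sqrt q,\qquad
x_1^\vartheta=(1-e^{-t})\epsilon f_v(\vartheta)/\sqrt q .
\]
Since $\int_0^1(1-e^{-t})^2dt>0.16$, \eqref{eq:colip} gives
\[
\|x-x^\vartheta\|_1\le(1+3.6/\epsilon)\|x_1^\vartheta\|_1\le K\|y-Cx^\vartheta\|_1,
\]
where $\|\cdot\|_1$ is the signal norm at $t=1$. Also $\|\Upsilon\|^2\le2/q$ and $Z=(2-e^{-t/2})E$. Thus $\Lambda\le2/q$, and $\sigma=1/q$ is admissible.

Draw $v$ uniformly from the sphere. For a fixed $z$, the event $|z-v|\le1/\sqrt2$ implies $z\neq0$ and $v^\top z\ge|z|/\sqrt2$. A spherical cap at height $\varsigma$ has measure at most $e^{-q\varsigma^2/2}$ \cite[Lemma~2.2]{Ball}. The event therefore has probability at most $e^{-q/4}$.

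Fix the random seed of an algorithm that makes at most $n_e$ evaluations, and answer them with $\col(z,-1)$ in place of $f_v$. The resulting query points $z=\sqrt q\,x_2$ and final estimate do not depend on $v$. With probability at least $1-(n_e+1)e^{-q/4}$, all these points are farther than $1/\sqrt2$ from $v$. In that case the true run is identical, and it fails. Averaging over the seed shows that $(n_e+1)e^{-q/4}\ge\frac12$.
\end{proof}

With $q=\lfloor K^2\rfloor$, all listed constants other than $K$ are bounded, and $\exp(\Omega(K^2))$ evaluations are necessary. On this family $\phi$ depends only on $x_2$, which is constant during a replay, so each replay costs one evaluation. Theorem~\ref{th:replay} and Markov's inequality then show that $\exp(O(K^2))$ evaluations suffice. With $K=20$, only the curvature $c$ grows with $q$. Lipschitz bounds alone therefore cannot prevent a cost exponential in $q$. In this family, $\vartheta=0$ is also a strict false local minimum of $J$, at which \eqref{eq:law} would remain without its noise term.

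\begin{remark}
The number of parameters does not appear in \eqref{eq:const}. In a given family of models it may still enter through $K$, $R$, the Frobenius bounds, $\Lambda/\sigma$ or the admissible $b$. Estimating the whole initial state makes $\|E\|_F^2=n$. The absolute constant in $\beta$ is large and has not been optimized. No claim is made about numerical performance.
\end{remark}

\section{Conclusion}

For smooth OSL systems with a contracting observer, noise shaped by the residual-weighted estimated-state information matrix replaces the matching condition. What remains is a detectability inequality that every finite-gain estimator requires. Under it, a replayed, unperturbed and finitely exciting record yields exact exponential convergence. Under its fading-memory form and a known square-integrable perturbation bound, an online observer yields a square-integrable state error without excitation. The cost of global convergence is exponential in the squared detectability gain instead of the number of parameters. For the replay problem, the order of this exponent cannot be improved by any evaluation algorithm.

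\end{document}
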